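\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{A Sliding Window of $L$ Rewards Costs Regret $\Theta(\ln L/L)$ per Round\\ in Non-Stationary Continuum Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sliding-window rule for a bandit with arms in $\mathbb{R}^d$ chooses its action from the last $L$ rewards alone. On the Kiefer--Wolfowitz (KW) class of concavity-like functions, the known guarantees for such rules are of order $L^{-1/2}$ per round, even if the function $f$ never changes. We show that the optimal long-run regret per round is $(1+o(1))\frac d2\kappa(f)\frac{\ln L}{L}$, where $\kappa(f)$ is the Lai--Robbins ratio of gap to divergence for the \emph{worst} arm. The lower bound holds for every window rule, outside a set of maximizers of vanishing volume. It is attained by a time-invariant KW algorithm that records its estimate in its own reward stream. With $\Delta_T$ stationary episodes in $T$ rounds, the minimax regret is $T\ln L/L+\sqrt{\Delta_TT}$, up to constants and a polylogarithmic factor in the second term. So, up to logarithms, a window of length $\sqrt{T/\Delta_T}$ is necessary and sufficient to match rules with unlimited memory. For general Lipschitz rewards, the best attainable regret profiles are, to leading order, the free energies at temperature $\kappa(f)/L$.
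\end{abstract}

\section{Introduction}
A learner in a changing environment must discard old data, and a simple way to do so is to look only at the last $L$ rewards. The usual estimate of the cost has two parts: $L$ noisy samples support an average regret of $L^{-1/2}$, and each change spoils $L$ rounds. Along these lines Singh and Banerjee~\cite{SB} state the bound $O(T/\sqrt L+L\Delta_T)$ for a sliding-window KW algorithm, and recommend $L\asymp(T/\Delta_T)^{2/3}$.

This paper determines what a window really costs. The rewards in the window were produced by the learner's own actions, so they are the output of a noisy channel whose input the learner controls. Playing a poor arm for a few rounds leaves a dip in the rewards, and the position of the dip can be read later. An estimate that took far more than $L$ rounds to learn can thus be kept alive by rewriting it once per window. Locating a quadratic peak to accuracy $L^{-1/2}$ takes $\frac d2\ln L$ nats, and each nat costs $\kappa(f)$ in regret. We prove that this price can be achieved and cannot be lowered.

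\section{Sliding-Window Rules}
The KW algorithm~\cite{KW} moves an iterate along finite-difference gradient estimates. The version in~\cite{SB} instead adds a weighted sum of the last $L$ estimates to a fixed point $X_0$, and does not use the previous iterate. We take this feature as the definition. Write $X_s$ for the action and $F_s$ for the reward at time $s$. An \emph{$L$-window rule} is a rule
\[
X_s=\pi_s(F_{s-L},\dots,F_{s-1},U),
\]
where the $\pi_s$ are measurable, $U$ is a random seed drawn before play, and entries with index at most $0$ are fixed dummies. Past actions are excluded for a reason: the low-order digits of one real action could store the history at negligible cost. Unlike~\cite{SB}, we count every function evaluation as a round and charge its regret. The algorithm of~\cite{SB} is then a $2d(L+1)$-window rule.

Our lower bounds cover all window rules. Our algorithms use no clock. They are \emph{time-invariant}, meaning $X_s=\pi\big((F_n,U_n)_{n=s-L}^{s-1}\big)$ with independent uniform coins $U_n\in[0,1]$. The proofs use only that, given the earlier rounds, $U_n$ has a density between $1/2$ and $2$. For Gaussian noise of variance $\sigma^2$, the fractional part of $F_n/\sigma$ has this property. In that case our KW algorithm is a single deterministic map from $\mathbb{R}^L$ to the set of arms.

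\section{Past Works and Contributions}
The regret of KW on a fixed function is studied in~\cite{Cope}, and $\sqrt T$ is the optimal order for smooth strongly concave rewards~\cite{Shamir}. Non-stationary versions are treated in~\cite{BGZ,Wang,Liu}. In particular, Liu et al.~\cite{Liu} obtain the rate $\sqrt{\Delta_TT}$ up to logarithms. Restarting their algorithm every $L$ rounds gives a window rule with regret $\tilde O(T/\sqrt L+\Delta_T\sqrt L)$, which needs $L\approx T/\Delta_T$ to reach that rate. We know of no earlier window rule for this problem that improves on $T/\sqrt L$, and of no lower bound in terms of $L$.

Schneider and Vodrahalli~\cite{SV} study rules that depend on the last $L$ rewards under adversarial full information. They find the rate $L^{-1/2}$ and ask about bandit feedback. Finite-memory bandits go back to~\cite{Robbins,Cover}, where past actions are remembered. Noiseless memories with few bits are studied in~\cite{Liau,Lyu}, and windows with and without actions are considered for POMDPs in~\cite{Kutay}. Using the environment as a memory is an old idea in reinforcement learning~\cite{Peshkin}.

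We prove the following.
\begin{enumerate}
\item On the KW class, the optimal long-run regret per round is $(1+o(1))\frac d2\kappa(f)\ln L/L$ (Theorems~\ref{th:lower} and~\ref{th:kw}). For Gaussian noise this is
\[
(1+o(1))\,\frac{d\sigma^2}{\max f-\min f}\cdot\frac{\ln L}{L}.
\]
An optimal rule must incur almost all of its regret on nearly worst arms.
\item Each change adds only $O(L\ln^6L)$ to the regret. This determines the minimax regret jointly in $T$, $L$ and $\Delta_T$, up to a polylogarithmic factor on $\sqrt{\Delta_TT}$ (Theorem~\ref{th:minimax}).
\item Without any concavity, the optimal regret profiles are free energies (Theorems~\ref{th:lower} and~\ref{th:lip}). Such functionals are used as models of bounded rationality~\cite{OB}. Here both the functional and its temperature follow from the window constraint.
\end{enumerate}

Several tools are borrowed. The number $1/\kappa(f)$ is Verd\'u's capacity per unit cost~\cite{Verdu} with regret as the cost, and we use pulse-position coding as he does. Correcting errors through feedback follows~\cite{YI}. Marker events replace a clock as in finitary coding~\cite{KS}. Randomly scheduled tests at many scales come from~\cite{AGO,WL}. The exceptional-set argument is in the style of~\cite{Rissanen}, coding an index in a shared random list is as in~\cite{HJMR}, and truncated means are as in~\cite{BCL}.

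\section{Non-stationary Rewards and Regret}
The set of arms $\D\subset\mathbb{R}^d$ is compact and convex, has diameter $K$, and contains the closed ball of radius $r_0>0$ about a point $x_0$. Functions $f_1,f_2,\dots$ are fixed in advance. Given the seed and the past, $F_s$ has law $G_{f_s(X_s)}$, where $G_y$ has mean $y$. Write $\Gamma_f(x)=\max f-f(x)$. The regret of a rule $\mathcal A$ and the number of episodes are
\[
\R(T,\mathcal A)=\E\sum_{s=1}^T\Gamma_{f_s}(X_s),\qquad \Delta_T=1+\#\{s<T:f_{s+1}\ne f_s\}.
\]
Let $\kl(a,b)=\mathrm{KL}(G_a\|G_b)$. For a probability measure $\nu$ on $\D$ define
\[
\kappa(f)=\frac{\max f-\min f}{\kl(\min f,\max f)},\qquad
\Phi_{L,\nu}(f)=-\frac{\kappa(f)}{L}\ln\int e^{-L\Gamma_f(x)/\kappa(f)}\,\nu(dx).
\]
The first is the Lai--Robbins ratio~\cite{LR} of the worst arm. The second is the free energy of the gap function at temperature $\kappa(f)/L$.

\section{Assumptions on the Noise and the Function Classes}
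\begin{condition}[Noise]\label{c:noise}
$(G_y)$ is a one-parameter natural exponential family, such as the Bernoulli, Poisson or fixed-variance Gaussian family. All means lie in a compact interval $I\subset[0,1]$ interior to its range of means.
\end{condition}
We use standard consequences. Second moments are at most some $v\ge1$. The function $\kl$ is smooth on $I^2$, and $\partial_a^2\kl(a,b)=1/\mathrm{Var}(G_a)$ is bounded above and away from $0$, so $\kl(a,b)\asymp(a-b)^2$. The mean of $n$ samples from $G_b$ is at most $a<b$ (or at least $a>b$) with probability at most $e^{-n\,\kl(a,b)}$.

\begin{condition}[Lipschitz class $\mathcal H$]
$f:\D\to I$ is $K_0$-Lipschitz, and $\max f-\min f\ge g$, where $g>0$ is fixed.
\end{condition}

\begin{condition}[KW class $\mathcal C$]
$f:\D\to I$ has a $K_4$-Lipschitz gradient and a maximizer $\theta=\theta(f)$ such that, for all $x\in\D$,
\[
(x-\theta)^\top\nabla f(x)\le-K_1\|x-\theta\|^2,\qquad\|\nabla f(x)\|\le K_2\|x-\theta\|.
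\]
\end{condition}
These are the concavity-like and linear growth conditions of~\cite{Cope,SB}. Integrating along segments gives
\begin{equation}\label{e:quad}
\tfrac{K_1}2\|x-\theta\|^2\le\Gamma_f(x)\le\tfrac{K_2}2\|x-\theta\|^2 .
\end{equation}
Hence $\mathcal C\subset\mathcal H$ with $K_0=K_2K$ and $g=K_1K^2/8$. On $\mathcal H$, $\kappa$ is bounded above and away from $0$.

Fix a tolerance $\eta\in(0,1/4]$. Positive constants $C_0$ depend only on $\D$ and the data in the conditions. Positive constants $c,C$ may also depend on $\eta$. All may change from line to line. We always assume $L\ge L_0$, a threshold with the same dependence as $C$. Put $A=d+7$ and $\lambda=(A+1)\ln L$.

\section{A Kiefer--Wolfowitz Algorithm that Writes into its Window}
An \emph{$(\epsilon,t)$-estimate} of an arm, for $\epsilon\le1\le t$, is the average of $\lceil20vt/\epsilon^2\rceil$ of its rewards, each clipped to $[-4v/\epsilon,4v/\epsilon]$ and rounded towards $0$ to a multiple of $\epsilon/4$. Its running sum occupies $O(1+\ln(t/\epsilon))$ bits.

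\subsection{Writing a message}
Let $\mathcal Z$ be a finite list of arms with probability weights $\mu(z)\ge L^{-A}$. A \emph{state} is a pair $(z,u)$ of an \emph{incumbent} $z\in\mathcal Z$ and a scratch string $u$ of at most $C\ln^2L$ bits. Empty scratch is written $u=0$. A \emph{message} is a state or the symbol ``blank''. The sender has an \emph{idle arm}, which it plays unless told otherwise. The reader sees only rewards.

Choose $\varepsilon\le\min(\eta,g/20)$, independent of $L$, so small that for $a,b,a',b'\in I$,
\begin{equation}\label{e:eps}
b-a\ge g,\quad|a'-a|,|b'-b|\le4\varepsilon\quad\Longrightarrow\quad\frac1{1+\eta}\le\frac{\kl(a',b')}{\kl(a,b)}\le1+\eta .
\end{equation}
Fix a finite $\varepsilon/K_0$-net $\mathcal N\subset\D$. A \emph{pilot of confidence $t$} has one slot for each point of $\mathcal N$, long enough for an $(\varepsilon,t)$-estimate. It is \emph{on} if the sender plays each point in its slot, and \emph{off} if the sender idles. The reader computes the slot estimates and projects them onto $I$. Let $\hat a,\hat b$ be the smallest and largest, and $x^-,x^+$ the net points that label those slots. The pilot \emph{reads on} if $\hat b-\hat a\ge g/2$.

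A message is sent in a \emph{block} with three parts.
\begin{enumerate}
\item \emph{Pilot.} Send a pilot of confidence $\sqrt{\ln L}$, on exactly when the message is a state.
\item \emph{Pulses.} Let $M=\lceil L^\eta\rceil$. By Kraft's inequality, fix an $M$-ary prefix code for $\mathcal Z$ with lengths $\lceil\log_M(1/\mu(z))\rceil$. If the pilot reads on, each letter is allotted $M$ slots of
\[
n=\big\lceil(1+\eta)^3\ln M/\kl(\hat a,\hat b)\big\rceil
\]
rounds. If moreover the message is a state $(z,u)$, send the codeword of $z$, playing $x^-$ in slot $i$ for letter $i$. The reader takes the slot with the least reward sum as the letter. The \emph{provisional reading} is $(\tilde z,0)$ if the pilot reads on and the letters begin with the codeword of some $\tilde z$. Otherwise it is blank.
\item \emph{Repair.} The sender computes the provisional reading. It sends a new pilot of confidence $\lambda$, on exactly when that reading differs from the message. In that case it then sends the whole message in binary, using at most $C\ln^2L$ bits. Each bit is a slot of the new $x^-$ or $x^+$, and is read by comparing its $(\varepsilon,\lambda)$-estimate with the new $(\hat a+\hat b)/2$.
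\end{enumerate}
If the second pilot reads off, the provisional reading is final. Otherwise the bits are final, and an invalid string is read as blank. Each part is padded with idle rounds to a fixed length. The parts need $O(L^\eta\ln L)$ rounds, so we can make the total length $\ell=\lceil\sqrt L\rceil$.

\subsection{From a finite-state machine to a window rule}
A \emph{machine} has a set of states as above and an initial state $(z_0,0)$. In one \emph{cycle} it starts from a state, plays $w=\lfloor L/4\rfloor$ rounds, and outputs a \emph{successor} state. Its actions and output are functions of the starting state and of the rewards and coins seen so far in the cycle.

Call round $t\ge1$ \emph{marked} if $U_t<q:=\ln^2L/L$. Dummy rounds are unmarked. A marked round is a \emph{tick} if none of the previous $2\ell$ rounds is marked. The $\ell$ rounds after a tick form a block. A block that is read as a state is a \emph{record}. A record with tick $\tau$ is \emph{visible} at the times $s$ with $\tau+\ell<s\le\tau+L-4\ell$. A time with no visible record is \emph{lost}. The rule acts as follows.
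\begin{itemize}
\item \emph{Outside blocks.} Let $(z,u)$ be the latest visible record. Run one cycle from $(z,u)$ in the first $w$ non-block rounds after that record, and afterwards play $z$. At a lost time play $z_0$.
\item \emph{In the block of tick $t$.} Let $(z,u)$ be the latest record visible at $t$, with tick $\tau$. Use $z$ as the idle arm. Send blank if $t-\tau\le(1-\eta)L$, and send the successor otherwise. If $t$ is lost, send $(z_0,0)$ with idle arm $z_0$. We call this a \emph{reset}.
\end{itemize}
Ticks are more than $2\ell$ apart, so at least half of the rounds in $(\tau,t]$ lie outside blocks. The cycle is therefore complete before its successor is needed. At time $s$ the window reveals all ticks from $s-L+2\ell$ onwards, and the record in use has its tick at $s-L+3\ell$ or later. That record can be read, and the cycle and current block replayed, from the window. So this is a time-invariant $L$-window rule.

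\subsection{Recording KW with window $L$ ($RKW_L$)}
Put
\[
J=\lceil\tfrac12\log_2L\rceil,\quad\delta_j=2^{-j},\quad\alpha=\frac{K_1}{4K_2}\le\frac14,\quad\beta=\frac{K_1}{8K_2^2},\quad c_j=\delta_j\min\Big\{1,\frac{\alpha}{\sqrt d\,(K_4K+1/r_0)}\Big\}.
\]
Let $\mathcal Z\subset\D$ be a net of radius $\alpha^2\delta_J/(8K_2)$ with $|\mathcal Z|\le C_0L^{d/2}$, and let $\mu$ be uniform. For $0\le j\le J$, a \emph{level-$j$ test} at $z$ computes $(c_j^2,\lambda)$-estimates $\hat f$ at the $2d$ points $x_i^\pm=(1-c_j)z+c_j(x_0\pm r_0e_i)\in\D$. It returns the vector
\[
Y(i)=\frac{\hat f(x_i^+)-\hat f(x_i^-)}{2r_0c_j},\qquad i=1,\dots,d.
\]
The scratch holds the counters and sums of the running tests, at most one per level. A cycle has three stages.
\begin{enumerate}
\item Play $z$ once. Launch every level $j$ that is not running and for which this round's coin is below $q_j:=\delta_j^2/\ln^5L$.
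\item Give each running test $\lfloor(w-1)/(J+1)\rfloor$ rounds. Play $z$ in unused rounds.
\item If some test has finished with $\|Y\|>\delta_j$, use the lowest such level to take a \emph{step}: project $z+\beta Y$ onto $\D$, make the nearest point of $\mathcal Z$ the incumbent, and cancel all tests. In any case, erase finished tests.
\end{enumerate}
A level-$j$ test uses at most $C\delta_j^{-4}\ln L$ rounds. Since $\delta_j^{-2}\le4L$, it lasts at most
\begin{equation}\label{e:dur}
h_j\le1+C\delta_j^{-4}\ln^2L/L\le C\delta_j^{-2}\ln^2L
\end{equation}
cycles. We write $RKW_L$ for the window rule built from this machine. It needs no knowledge of $T$, $\Delta_T$, $\max f$ or $\kappa(f)$.

\section{Preliminary Results for the Stationary Case}
In this section the function $f$ in force does not change.

\begin{lemma}\label{l:est}
An $(\epsilon,t)$-estimate is \emph{accurate}, meaning within $\epsilon$ of the mean, with probability at least $1-2e^{-t}$.
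\end{lemma}
\begin{proof}
Clipping and rounding each shift the mean by at most $\epsilon/4$. The centered summands have variance at most $v$ and modulus at most $8v/\epsilon$. With $n$ samples, Bernstein's inequality bounds the probability of a deviation $\epsilon/2$ by $2\exp(-3n\epsilon^2/(56v))\le2e^{-t}$.
\end{proof}

The \emph{writing cost} of a block is the regret of its non-idle rounds. It is always at most $C\ln^3L$.

\begin{lemma}[Cost of writing]\label{l:block}
Let $f\in\mathcal H$ be in force throughout a block. Conditionally on the past:
\begin{enumerate}
\item[(i)] the block is misread with probability at most $L^{-A}$;
\item[(ii)] a blank has expected writing cost at most $C/\ln^2L$;
\item[(iii)] if the idle arm $x$ has $\Gamma_f(x)\le\varepsilon$, the message $(z,0)$ has expected writing cost at most $\kappa(f)\ln(1/\mu(z))+C_0\eta\ln L$.
\end{enumerate}
\end{lemma}
\begin{proof}
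Let $a=\min f$ and $b=\max f$. Suppose that all estimates in a pilot are accurate. If it is off, then $\hat b-\hat a\le2\varepsilon$. If it is on, then
\[
|\hat a-a|\le2\varepsilon,\qquad|\hat b-b|\le2\varepsilon,\qquad f(x^-)\le a+3\varepsilon .
\]
In both cases it is read correctly.

(i) An accurate bit estimate is within $2\varepsilon<g/4$ of $\hat a$ or $\hat b$, according to the bit. So the final reading is correct whenever all estimates in the repair part are accurate. By Lemma~\ref{l:est} this fails with probability at most $CL^{-A-1}\ln^2L\le L^{-A}$.

(ii) A blank costs nothing unless the first pilot is misread. Its expected cost is at most $Ce^{-\sqrt{\ln L}}\ln^3L$.

(iii) The first pilot costs at most $C\sqrt{\ln L}$. The event that it is inaccurate contributes $o(1)$, as in (ii). Condition on an accurate first pilot. By~\eqref{e:eps}, an idle slot has average at most $a+4\varepsilon$ with probability at most
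\[
\exp\big(-n\,\kl(a+4\varepsilon,f(x))\big)\le M^{-1-\eta}.
\]
The pulse slot has average at least $a+4\varepsilon$ with probability at most $e^{-cn}\le L^{-c}$. There are at most $A/\eta+1$ letters, so a repair occurs with probability at most $CL^{-c}$ and contributes $o(1)$. Each letter costs at most $n(b-a)\le(1+\eta)^4\kappa(f)\ln M+1$. The total is at most $(1+\eta)^4\kappa(f)\ln(M/\mu(z))+C\sqrt{\ln L}$. Now use $\ln(1/\mu(z))\le A\ln L$ and $\ln M\le2\eta\ln L$.
\end{proof}

Call a test \emph{accurate} if all its $2d$ estimates are.

\begin{lemma}[Contraction]\label{l:step}
Let $f\in\mathcal C$ and $r=\|z-\theta(f)\|$, and consider an accurate level-$j$ test at $z$. If $K_1r\ge2\delta_j$, then $\|Y\|>\delta_j$. If $\|Y\|>\delta_j$, then $r\ge\delta_J/(2K_2)$, and a step along $Y$ leads to a point within $(1-\alpha^2/4)r$ of $\theta(f)$.
\end{lemma}
\begin{proof}
The segment $[x_i^-,x_i^+]$ lies within $Kc_j$ of $z$. By the mean value theorem, $|Y(i)-\partial_if(z)|\le(K_4K+1/r_0)c_j$. Hence $\|Y-\nabla f(z)\|\le\alpha\delta_j$. The first claim follows from $\|\nabla f(z)\|\ge K_1r$.

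If $\|Y\|>\delta_j$, then $K_2r\ge\delta_j/2$, so $\|Y-\nabla f(z)\|\le K_1r/2$. Thus $(z-\theta)^\top Y\le-K_1r^2/2$ and $\|Y\|\le2K_2r$, which give
\[
\|z+\beta Y-\theta\|^2\le(1-\beta K_1+4\beta^2K_2^2)r^2=(1-\alpha^2)r^2 .
\]
Projection does not increase the distance. Rounding adds at most $\alpha^2\delta_J/(8K_2)\le\alpha^2r/4$.
\end{proof}

\subsection{Regret lower bounds with fixed $f$}
Let $\bar X$ be the action at an independent uniform time in $\{1,\dots,T\}$, so that $\R(T,\mathcal A)/T=\E\Gamma_f(\bar X)$. A rule with no regret would see a window of pure noise, which says nothing about where the maximizer is. The next lemma quantifies this.

\begin{lemma}\label{l:info}
For every $L$-window rule, horizon $T$ and level $m\in I$ there is a probability measure $\bar\nu$ on $\D$ such that, for all $f\in\mathcal H$ and all bounded measurable $\phi$,
\[
L\,\E\,\kl(f(\bar X),m)+\E\phi(\bar X)\ge-\ln\int e^{-\phi}\,d\bar\nu .
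\]
\end{lemma}
\begin{proof}
Let $W_s$ be the vector of rewards $F_n$ with $\max(1,s-L)\le n<s$, and let $P_s$ be the law of $(U,W_s)$ under $f$. Let $Q_s$ be the law under which these rewards are i.i.d.\ $G_m$ and independent of $U$. Let $\nu_s$ be the image of $Q_s$ under $\pi_s$. Then $\bar\nu=T^{-1}\sum_{s\le T}\nu_s$ does not depend on $f$.

Condition on $U$ and on all rewards before the window, and apply the chain rule to $W_s$. Averaging out the earlier rewards can only decrease the divergence, so
\[
\mathrm{KL}(P_s\|Q_s)\le\sum_{\max(1,s-L)\le n<s}\E\,\kl(f(X_n),m).
\]
Each $n$ lies in at most $L$ windows. Data processing and joint convexity give $\mathrm{KL}(\mathrm{law}(\bar X)\|\bar\nu)\le L\,\E\,\kl(f(\bar X),m)$. The Donsker--Varadhan inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:lower}
Fix an $L$-window rule $\mathcal A$, a horizon $T$ and a level $m\in I$, and let $f_s\equiv f$.
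\begin{enumerate}
\item[(a)] There is a set $\mathcal E\subset\D$ of volume at most $C_0/\ln L$ such that, for every $f\in\mathcal C$ with $\max f=m$ and $\theta(f)\notin\mathcal E$,
\[
\frac{\R(T,\mathcal A)}T\ge\frac{\kappa(f)}L\Big(\frac d2\ln L-C_0\ln\ln L\Big)+\frac1{C_0}\E\big[\Gamma_f(\bar X)\,(f(\bar X)-\min f)\big].
\]
\item[(b)] There is a probability measure $\nu$ on $\D$ such that $\R(T,\mathcal A)/T\ge\Phi_{L,\nu}(f)-C_0/L$ for every $f\in\mathcal H$ with $\max f=m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\rho=\R(T,\mathcal A)/T$, $\kappa=\kappa(f)$ and $\Gamma=\Gamma_f$.

(a) Put $H(\theta)=\int\exp\big(-\frac{K_1L}{2\ln L}\|x-\theta\|^2\big)\bar\nu(dx)$. Its Lebesgue integral is at most $C_0(\ln L/L)^{d/2}$. So $\mathcal E=\{\theta\in\D:H(\theta)>(\ln L/L)^{d/2}\ln L\}$ has volume at most $C_0/\ln L$. For $\theta(f)\notin\mathcal E$, Lemma~\ref{l:info} with $\phi=L\Gamma/\ln L$ and~\eqref{e:quad} give
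\begin{equation}\label{e:a}
L\,\E\,\kl(f(\bar X),m)+\frac{L\rho}{\ln L}\ge\frac d2\ln L-\Big(\frac d2+1\Big)\ln\ln L .
\end{equation}
Comparing the strongly convex function $\kl(\cdot,m)$ with its chord on $[\min f,m]$ gives
\[
\kappa\,\kl(f(x),m)\le\Gamma(x)-C_0^{-1}\Gamma(x)(f(x)-\min f).
\]
Multiply~\eqref{e:a} by $\kappa/L$, insert this inequality, and divide by $1+\kappa/\ln L$.

(b) Let $\upsilon$ be uniform on $\D$ and let $\theta$ maximize $f$. The set $\theta+(\D-\theta)/L\subset\D$ has $\upsilon$-mass $L^{-d}$, and $\Gamma\le K_0K/L$ on it. Hence
\begin{equation}\label{e:unif}
\int e^{-L\Gamma/\kappa}\,d\upsilon\ge L^{-d}/C_0 .
\end{equation}
Take $\nu=(\bar\nu+\upsilon)/2$, $\zeta=(d+1)\kappa\ln L/L$ and $\phi=(L/\kappa)\min(\Gamma,\zeta)$. Since $e^{-\phi}\le e^{-L\Gamma/\kappa}+L^{-d-1}$, inequality~\eqref{e:unif} gives $\int e^{-\phi}d\bar\nu\le2\int e^{-L\Gamma/\kappa}d\nu$. Next,
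\[
\kappa\,\kl(m-y,m)+\min(y,\zeta)\le(1+C_0\zeta)y\qquad\text{for }0\le y\le m-\min f .
\]
For $y\le\zeta$ this follows from $\kl(m-y,m)\le C_0y^2$. At $y=m-\min f\ge g$ the left side equals $y+\zeta$. Between these two points the left side is convex. Lemma~\ref{l:info} now gives $(1+C_0\zeta)\rho\ge\Phi_{L,\nu}(f)-\kappa\ln2/L$. Finally $\Phi_{L,\nu}(f)\le C_0\ln L/L$ by~\eqref{e:unif}, so $\zeta\,\Phi_{L,\nu}(f)\le C_0/L$.
\end{proof}

Some exceptional set is needed in (a), since a rule may always play one fixed arm. Outside that set, the last term shows that a rule attaining the leading constant incurs all but $o(1)$ of its regret on arms with value within $o(1)$ of $\min f$. Deliberately playing the worst arms is therefore necessary for optimality.

\section{Regret Analysis of $RKW_L$ for the Non-Stationary Case}
We first analyze the rule built from an arbitrary machine, on a sequence in $\mathcal H$. Set $f_s=f_T$ for $s>T$ and let the rule run on. Let record $k$ have tick $\tau_k$ and incumbent $z_k$. Put $f^k=f_{\tau_k}$ and $N=\#\{k:\tau_k\le T\}$.

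\emph{Frame $k$} is the set of rounds whose action is based on record $k$. It lies in $(\tau_k,\tau_k+L]$. It is \emph{steady} if $f_s$ does not change on $[\tau_k,\tau_k+L]$, and \emph{busy} if its cycle outputs a successor other than $(z_k,0)$. A record is \emph{faulty} if it comes from a misread block or a reset. Any other record $k$ is the successor of record $k-1$ and satisfies
\begin{equation}\label{e:gap}
(1-\eta)L<\tau_k-\tau_{k-1}\le L .
\end{equation}
Index $k$ is a \emph{break} if record $k$ is faulty or frame $k-1$ is not steady. Index $1$ is always a break. Let $B$ be the number of breaks $k\le N+1$. Let $P_k$ be the regret, measured with $f^k$, of those rounds of cycle $k$ that do not play $z_k$. Finally put
\[
V_k=L\,\Gamma_{f^k}(z_k)+\kappa(f^k)\ln\frac1{\mu(z_k)},\qquad\Lambda=\Delta_T+TL^{-A}.
\]

\begin{lemma}[Simulation]\label{l:sim}
We have $\E B\le C\Lambda$. For every bounded $\psi:\mathcal H\to[0,\infty)$,
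\begin{equation}\label{e:avg}
\sum_{k\le N}\psi(f^k)\le\frac1{(1-\eta)L}\sum_{s\le T}\psi(f_s)+B\sup\psi ,
\end{equation}
and in particular $N\le2T/L+B$. The regret is at most
\begin{equation}\label{e:sim}
\E\sum_{k\le N}\Big[(1+\eta)V_k+P_k+C\ln^3L\cdot\mathbf 1\{k\text{ busy}\}\Big]+C_0\eta\frac{T\ln L}L+CL\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
We count events up to time $T+L$. At most $\Delta_T$ blocks contain a change. By Lemma~\ref{l:block}(i), the expected number of misread blocks is at most $C\Lambda$.

Call $s$ \emph{transient} if $s\le L$ or the function changes within $[s-L,s]$. We claim that any other $s$ is lost with probability at most $2L^{-A}$. The interval $[s-\eta L/2,s-\ell)$ contains at least $\eta L/(10\ell)$ disjoint stretches of $4\ell$ rounds. Given its past, each stretch has probability at least $q\ell/4$ of having an unmarked first half and a mark in its second half, and so of containing a tick. Thus the interval contains a tick except with probability $e^{-c\ln^2L}\le L^{-A}$. Take the first one. If its message is blank, the record then in use has $s-\tau\le(1-\eta/2)L$ and is still visible at $s$. Otherwise its block is a record visible at $s$, unless it is misread. This proves the claim.

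So the expected number of lost times is at most $CL\Lambda$. The expected number of resets at non-transient times is at most $C\Lambda$. A correctly read reset prevents another for $L/2$ rounds, so at most $3\Delta_T$ of these occur at transient times. Hence resets and faulty records number at most $C\Lambda$ in expectation. By~\eqref{e:gap}, each change makes at most three frames with non-faulty records unsteady. This gives $\E B\le C\Lambda$.

If $k\le N$ is not a break, then $f_s=f^k$ on $(\tau_{k-1},\tau_k]$. Together with~\eqref{e:gap}, this gives~\eqref{e:avg}.

Lost times, resets and unsteady frames contribute at most $CL\Lambda$ to the regret. A steady frame has regret at most $L\Gamma_{f^k}(z_k)+P_k$ plus its writing costs. There are at most $2q(T+L)$ ticks in expectation, so by Lemma~\ref{l:block}(ii) the blanks in steady frames cost at most $C(T/L+1)$. A frame sends its successor again only after a misreading, and all such repeats cost at most $C\Lambda\ln^3L$.

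It remains to bound the first transmission of the successor in a steady frame. Condition on the past at its tick. If the frame is busy, the cost is at most $C\ln^3L$. If $\Gamma_{f^k}(z_k)>\varepsilon$, it is at most $C\ln^3L\le\eta L\Gamma_{f^k}(z_k)$. Otherwise Lemma~\ref{l:block}(iii) applies. Summing, and using $N\le2T/L+B$, gives~\eqref{e:sim}.
\end{proof}

We now turn to $RKW_L$ on a sequence in $\mathcal C$. Put $r_k=\|z_k-\theta(f^k)\|$. A test that finishes in frame $k'$ is \emph{sound} if it was launched in a frame $k$ and there is no break in $(k,k'+1]$. A test inherited from a faulty record is not sound.

After a launch in frame $k$, the samples of a test are taken at predictable times. Until the test is cancelled, the function changes, or a faulty record occurs, they form initial segments of i.i.d.\ sequences with laws $G_{f^k(x_i^\pm)}$. So by Lemma~\ref{l:est}, given the past at its launch, a test ends up both sound and inaccurate with probability at most $4de^{-\lambda}$. We call such an outcome a \emph{failure}.

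\begin{lemma}[Tracking]\label{l:track}
$\E\sum_{k\le N}r_k^2\le C\,\E N/L+C\Lambda\ln^6L$.
\end{lemma}
\begin{proof}
We consider frames $k\le N$. Each launches at most $\sum_j2q_j\le1$ tests in conditional expectation, and $N\le T$. So there are at most $C\Lambda$ failures in expectation.

Call a step \emph{good} if its test is sound and accurate. Suppose that an unsound test causes a step in frame $k'$. Let $k''$ be the frame of the previous step, or $0$ if there is none. Since a step cancels all tests, there is a break in $(k'',k'+1]$. Each break lies in at most two such intervals. So the expected number of steps that are not good is at most $C\Lambda$. Between these steps and the breaks, the function is fixed and the incumbent moves only by good steps. By Lemma~\ref{l:step}, each such run has at most $C\ln L$ steps. The expected total number of steps is therefore at most $C\Lambda\ln L$.

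Cut the sequence of frames before each break, and after each frame with a step or a failure. Call the pieces \emph{spells}. Their expected number is at most $C\Lambda\ln L$. Whether a spell starts at $k$ is determined when record $k$ is complete, and $r_k$ has a constant value $r$ during a spell. Spells with $K_1r<2\delta_J$ contribute at most $CN/L$ in total.

For any other spell, let $j$ be the least level with $2\delta_j\le K_1r$. Then $r\le C\delta_j$, where for $j=0$ we use $r\le K$. While the spell lasts, a level-$j$ test that was running at its start is over within $h_j$ frames. After that, each frame launches a new one with conditional probability at least $q_j/2$. The spell ends no later than the frame in which this new test finishes. Indeed, either a break intervenes, or the test is a failure, or a step occurs by Lemma~\ref{l:step}. Given its start, the spell thus has expected length at most $2h_j+2/q_j\le C\delta_j^{-2}\ln^5L$. Its expected contribution is at most $C\ln^5L$. Summing over the spells proves the lemma.
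\end{proof}

\begin{theorem}\label{th:kw}
For every $\eta>0$ there are $C$ and $L_0$ such that, for $L\ge L_0$, the time-invariant rule $RKW_L$ (built with a suitable tolerance) satisfies
\[
\R(T,RKW_L)\le(1+\eta)\,\frac d2\,\frac{\ln L}L\sum_{s=1}^T\kappa(f_s)+C\,\Delta_T\,L\ln^6L
\]
for all $T$ and all sequences $f_1,\dots,f_T\in\mathcal C$.
\end{theorem}
\begin{proof}
By~\eqref{e:quad}, a level-$j$ sample in frame $k$ contributes at most $K_2(r_k^2+K^2c_j^2)$ to $P_k$. A frame is busy only if some test runs in it. So, apart from $K_2Lr_k^2$ per frame, the last two terms in the bracket of~\eqref{e:sim} can be charged to tests. A level-$j$ test is charged at most
\[
H_j=C\big(\delta_j^{-2}\ln L+h_j\ln^3L\big).
\]
By~\eqref{e:dur}, the tests launched in one frame have conditional expected charge at most
\[
\sum_{j\le J}2q_jH_j\le C\sum_{j\le J}\Big(\frac1{\ln^4L}+\frac{\delta_j^2}{\ln^2L}+\frac{\delta_j^{-2}}L\Big)\le C .
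\]
The tests inherited from one faulty record have charge at most $\sum_jH_j\le CL\ln^5L$. Also $V_k\le CLr_k^2+\frac d2\kappa(f^k)\ln L+C$. Lemmas~\ref{l:sim} and~\ref{l:track}, with $\psi=\kappa$, now give
\[
\R(T,RKW_L)\le\frac{1+\eta}{1-\eta}\,\frac d2\,\frac{\ln L}L\sum_{s\le T}\kappa(f_s)+C_0\eta\frac{T\ln L}L+C\frac TL+C\Lambda L\ln^6L .
\]
The third term and the part $CTL^{1-A}\ln^6L$ of the fourth are absorbed into the second. Since $\kappa\ge1/C_0$, replacing the tolerance $\eta$ by $\eta/C_0$ finishes the proof.
\end{proof}

If $\Delta_T=o(T)$, the last term vanishes from the long-run average. The first term matches Theorem~\ref{th:lower}(a), including its constant.

The order of the upper bound needs only bounded noise variance, which is the assumption of~\cite{SB}. In that case, read the pulse slots with $(\varepsilon,\ln L)$-estimates. All $O(M)$ of them are accurate except with probability $O(M/L)$, and each pulse costs $O(\ln L)$. The rest of the proof uses the noise only through Lemma~\ref{l:est}. So Theorem~\ref{th:kw} holds with $\kappa$ replaced by a constant.

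Let $\R^\star(T,L,\Delta)$ be the minimax regret of $L$-window rules over sequences in $\mathcal C$ with $\Delta_T\le\Delta$.

\begin{theorem}\label{th:minimax}
Suppose that, for some $m$ and $a>0$, the class $\mathcal C$ contains $m-a\|x-\theta\|^2$ for all $\theta$ in a ball inside $\D$. Then for $L\ge L_0$ and $1\le\Delta\le T$,
\[
c\Big(\frac{T\ln L}L+\sqrt{\Delta T}\Big)\le\R^\star(T,L,\Delta)\le C\Big(\frac{T\ln L}L+\sqrt{\Delta T}\,\ln^{7/2}\frac{eT}\Delta\Big).
\]
\end{theorem}
\begin{proof}
The upper bound is trivial when $T/\Delta$ is bounded. Otherwise apply Theorem~\ref{th:kw} with window $\min(L,L^\star)$, where
\[
L^\star=\Big\lceil\sqrt{T/\Delta}\,\big/\ln^{5/2}(T/\Delta)\Big\rceil .
\]
The lower bound $cT\ln L/L$ follows from Theorem~\ref{th:lower}(a), since $\mathcal E$ cannot cover the ball.

The lower bound $c\sqrt{\Delta T}$ is standard (compare~\cite{Shamir,Liu}), and we include the argument. Take $\Delta$ episodes of at least $n=\lfloor T/\Delta\rfloor$ rounds each. In each episode, an independent fair sign selects the quadratic $f_\pm$ with maximizer $\theta_0\pm\delta e_1$. Here $\theta_0$ is the center of the ball and $\delta=c'n^{-1/4}$ with $c'$ small. Condition on the seed and the earlier episodes, and let $R_\pm$ be the regrets over the next $n$ rounds. Since $(f_+-f_-)^2\le C\delta^2(\Gamma_{f_+}+\delta^2)$, the divergence between the two laws of these rounds is at most $C\delta^2(R_++n\delta^2)$. So either $R_+\ge n\delta^2$, or by Pinsker's inequality their total variation distance is at most $1/2$. In the second case, $\Gamma_{f_+}+\Gamma_{f_-}\ge2a\delta^2$ gives $R_++R_-\ge an\delta^2$. Each episode therefore costs at least $c\sqrt n$ on average.
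\end{proof}

We do not know the correct logarithmic factor in the second term.

\section{Regret Analysis for Lipschitz Rewards}
Theorem~\ref{th:lower}(b) says that, at each level $\max f=m$, the regret profile of any window rule lies above a free energy, up to $O(1/L)$. We now show that every free energy is attained, up to $o(\ln L/L)$. The rule is a time-invariant map drawn at random once, before play.

\begin{theorem}\label{th:lip}
For every $\eta>0$ there are $C$ and $L_0$ with the following property. For every $L\ge L_0$ and every probability measure $\nu$ on $\D$, some $L$-window rule $\mathcal A$ satisfies
\[
\R(T,\mathcal A)\le\sum_{s=1}^T\Phi_{L,\nu}(f_s)+\eta\frac{T\ln L}L+C\Delta_TL^{d+5}
\]
for all $T$ and all sequences $f_1,\dots,f_T\in\mathcal H$.
\end{theorem}
\begin{proof}
Replace $\nu$ by its average with the uniform law. This raises $\Phi_{L,\nu}$ by at most $C_0/L$. By~\eqref{e:unif}, it ensures $Z:=\int e^{-L\Gamma_f/\kappa(f)}d\nu\ge L^{-d}/C_0$ for every $f\in\mathcal H$, and so $\Phi_{L,\nu}\le C_0\ln L/L$.

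\emph{The list.} Let $\mathcal Z=(z^1,\dots,z^n)$ consist of $n=L^{d+1}$ independent draws from $\nu$. Give entry $i$ the weight $1/(iS)$, where $S=\sum_{i\le n}1/i$. Put
\[
V^\star(f)=\min_{i\le n}\big[L\Gamma_f(z^i)+\kappa(f)\ln(iS)\big]\le C_0L .
\]
Let $p(t)=\nu\{L\Gamma_f/\kappa(f)\le t\}$ and $t_0=\ln(2/Z)\le C_0\ln L$. We have $Z=\int_0^\infty e^{-t}p(t)\,dt$, and the part beyond $t_0$ is at most $Z/2$. So some $t\in[0,t_0]$ has $p(t)\ge e^tZ/(2t_0)$. In an infinite sequence of draws, the first index $i$ with $L\Gamma_f(z^i)/\kappa(f)\le t$ has mean $1/p(t)$. It exceeds $n$ with probability at most $e^{-np(t)}\le e^{-cL/\ln L}$. By Jensen's inequality,
\begin{equation}\label{e:list}
\E V^\star(f)\le\kappa(f)\Big(t+\ln\frac S{p(t)}\Big)+1\le L\Phi_{L,\nu}(f)+C_0\ln\ln L .
\end{equation}

\emph{The machine.} Each cycle first plays the incumbent. If no search is running and that round's coin is below $L^{-d-4}$, it launches a \emph{search}. The remaining rounds go to the search if there is one, and otherwise to the incumbent.

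A search begins with $(\varepsilon,\lambda)$-estimates on $\mathcal N$, which give $\hat a,\hat b$ as in a pilot. It sets $\hat\kappa=(\hat b-\hat a)/\kl(\hat a,\hat b)$, or $\hat\kappa=1$ if $\hat b-\hat a<g/2$. It then computes $(1/L,\lambda)$-estimates $\hat f(z^i)$ in turn, keeping the index that maximizes $L\hat f(z^i)-\hat\kappa\ln(iS)$ and its estimate. At the end, that entry becomes the incumbent and the scratch is erased. A search needs $O(\ln L)$ bits and at most $L^{d+3}$ cycles.

Define sound searches and failures as for tests. For a sound and accurate search, \eqref{e:eps} gives $|\hat\kappa-\kappa(f)|\le C_0\eta$. Its incumbent therefore satisfies
\begin{equation}\label{e:good}
V_k\le V^\star(f^k)+C_0\eta\ln L .
\end{equation}

\emph{The regret.} Condition on the list. At most $2L^{-d-4}\E N$ searches are launched in expectation, and each is a failure with probability at most $2(n+|\mathcal N|)e^{-\lambda}$. So breaks and failures together number at most $C\Lambda$ in expectation. After each of them, the expected number of frames until the next one, or until a sound and accurate search finishes, is at most $2L^{d+3}+2L^{d+4}$. Outside these waiting periods, \eqref{e:good} holds.

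The expected number of frames in which a search runs is at most $2\E N/L+L^{d+3}\E B$. All other frames have $P_k=0$ and are not busy. Each frame contributes at most $CL$ to the sum in~\eqref{e:sim}. So the regret is at most
\[
(1+\eta)\,\E\sum_{k\le N}V^\star(f^k)+C_0\eta\frac{T\ln L}L+CL^{d+5}\Lambda .
\]
Apply~\eqref{e:avg} with $\psi=V^\star$, average over the list using~\eqref{e:list}, and recall that $\Phi_{L,\nu}\le C_0\ln L/L$. Since $L^{d+5}\Lambda=L^{d+5}\Delta_T+T/L^2$, this gives the claim with $C_0\eta$ in place of $\eta$. Rescaling $\eta$ finishes the proof.
\end{proof}

\end{document}
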